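# How the Number of Resources Limits the Loss of Greedy VM Placement in Cloud Services

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a large number of identical servers, each with $n$ additive resources, shared by finitely many types of Virtual Machines (VMs) with given rewards and workloads. A natural placement rule assigns the most rewarding server configuration until some VM type runs out, and then repeats. Psychas and Ghaderi showed that an auto-scaling policy can track this greedy packing without knowing the traffic rates. We ask how the worst-case ratio of the greedy reward to the optimal reward, in the many-server limit, depends on $n$. We prove that it is $1-1/e+\Theta(n^{-3/2})$. The guarantee rests on an exchange lemma for sequences of vectors, and the matching instances are built from cover-free families. Small VMs behave differently. If $n\ge2$ and no VM needs more than a fraction $\varepsilon$ of any resource, the worst-case ratio tends to $1-(1-1/n)^n$ as $\varepsilon\to0$. If, in addition, $n=2$ and rewards are linear in the resources, with price shares $p_1$ and $p_2$, it tends to $1-\max(p_1,p_2)/4$.

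## 1 Introduction

A cloud operator who receives more requests than it can serve has to choose which VMs to admit and which to place together. The best choice solves a linear program with one variable for each way of filling a server, and it changes with the workload. Psychas and Ghaderi [13] proposed to follow a greedy packing instead. Their Dynamic Reservation Algorithm (DRA) keeps the servers close to this packing without knowing the arrival rates. As the number of servers grows, its performance is therefore determined by a deterministic rule.

This rule can lose a constant fraction of the reward. For instance, take servers with (CPU, memory) capacity $(1,1)$. Type 1 needs $(1/4,0)$ and pays slightly more than 1, while type 2 needs $(1/4,1/2)$ and pays 1. Suppose there are two jobs of each type per server. All jobs fit, for a reward of about 4 per server. The greedy rule fills half of the servers with four type-1 jobs each, and can then place only two type-2 jobs in each remaining server. It earns about 3.

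The analysis in [13] treats the feasible configurations as an abstract monotone family. It gives a ratio of $1/2$ in general, and $1-1/e$ under a "monotone greedy" property. Real configurations, however, are defined by a few capacity constraints. In this paper, we ask how much this helps: *what is the worst-case ratio of greedy placement with $n$ resources?*

One might expect each resource to give the adversary a bounded number of chances to mislead the rule, which would leave a margin of order $1/n$ above $1-1/e$. We show that this is correct for small VMs and wrong in general, where the margin is of order $n^{-3/2}$.

### 1.1 Related Work

Filling identical bins one at a time, each optimally, is known to give a ratio of $1-1/e$ for multiple knapsack [2], by the argument used for maximum coverage [12]. That argument also applies here, and shows that the monotone greedy property is not needed for $1-1/e$. We do not regard this fact as new. To our knowledge, no better bound was known for the rule as a function of the number of resources. For two-dimensional multiple knapsack, $1-1/e$ has been beaten by a different algorithm, based on the configuration LP [3].

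The closest analyses concern the same rule in bin packing, where the goal is to minimize the number of bins. In one dimension this is the subset sum algorithm, studied by Graham [8] and by Caprara and Pferschy [1]. Its exact ratio was found by Epstein, Kleiman and Mestre [5]. A vector version, whose ratio is logarithmic in the dimension, was studied by Epstein and Kleiman [4]. Our reduction to one server adapts the weighting argument of [5], which lists the items of an optimal bin in the reverse of the order in which the greedy rule packs them.

Our construction uses the polynomial cover-free family of Kautz and Singleton [10] (see also [6]), and halving sizes as in Graham's example. As in the example of [13], it leads the rule through single-type configurations. Describing a set of integer points by few inequalities is the subject of [9], and has been used to prove hardness of vector packing [14]. Asymptotically optimal policies for the related infinite-server model appear in [7, 16]. Our subject is the greedy rule itself.

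### 1.2 Contributions

All results concern the many-server limit with additive resources.

**General VMs.** The worst-case ratio with $n$ resources is $1-1/e+\Theta(n^{-3/2})$. The extremal instances need very fine resource requirements: if every nonzero requirement is at least $\delta$, the margin is $\Omega(1/(n\log(2/\delta)))$.

**Small VMs.** For $n\ge 2$ and vanishing VM sizes, the worst-case ratio is exactly $1-(1-1/n)^n$. This is $3/4$ for two resources and $19/27$ for three, however many VM types there are. We also find the exact limit for two resources with linear prices.

**Analysis Technique.** The general guarantee comes from trading a few jobs of an optimal server for many copies of others. The small-VM guarantee comes from a potential function that water-fills the unused capacities.

### 1.3 Notations

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $(\cdot)^+=\max\{\cdot,0\}$. We write $\gamma_n=1-(1-1/n)^n$.

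## 2 Model and Definitions

**Cloud and VM Model.** Each server has capacity 1 in each of $n$ resources. There is a finite set $\mathcal J$ of VM types. Type $j$ has a nonzero requirement vector $\mathbf R_j=(R_j^1,\dots,R_j^n)\in[0,1]^n$, a reward $u_j>0$, and a workload of $\rho_j>0$ jobs per server. For $\mathbf y\in\mathbb R_+^{\mathcal J}$, let
$$\mathbf R(\mathbf y)=\sum_j y_j\mathbf R_j,\qquad U(\mathbf y)=\sum_j y_ju_j .$$
The set of configurations is $\mathcal K=\{\mathbf k\in\mathbb Z_+^{\mathcal J}:\mathbf R(\mathbf k)\le\mathbf 1\}$.

**Optimization Objective.** The optimal reward per server is
$$U^\star=\max\{U(\mathbf y):\ \mathbf y\in\operatorname{conv}\mathcal K,\ \mathbf y\le\boldsymbol\rho\}.$$
We fix a maximizer $\mathbf y^\star=\sum_{\mathbf k}x^\star_{\mathbf k}\mathbf k$, where $x^\star$ is a probability distribution on $\mathcal K$.

**Definition 1 (Greedy Assignment).** Let $t\in[0,1)$ be the fraction of servers configured so far, and $\mathbf k(t)$ the configuration currently being assigned. Put
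$$\mathbf y(t)=\int_0^t\mathbf k(s)\,ds,\qquad A(t)=\{j:y_j(t)<\rho_j\}.$$
Types in $A(t)$ are *active*. The configuration $\mathbf k(t)$ has maximum reward among those that use only active types, and it changes only when $A(t)$ does. We write $W(t)=U(\mathbf k(t))$ and $U^{(g)}=\int_0^1W(t)\,dt$.

This is the global greedy assignment of [13]. It has finitely many phases, and $W$ is nonincreasing. Our guarantees hold for any tie-breaking, and our examples have no ties.

**Definition 2 (Worst-Case Ratios).** We let $r_n$ be the infimum of $U^{(g)}/U^\star$ over all instances with $n$ resources. We let $r_n(\varepsilon)$ be the infimum over those in which every $R_j^d\le\varepsilon$.

## 3 Worst-Case Ratio of Greedy Placement

The following theorem is our main result.

**Theorem 1.** *For every $n\ge1$,*
$$1-\frac1e+\frac{2\cdot10^{-6}}{n^{3/2}}\ \le\ r_n\ \le\ 1-\frac1e+\frac{300}{n^{3/2}} .$$

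**Remark 1.** The constants are not optimized. Theorem 1 determines the order of the margin, but it does not give a useful numerical improvement for small $n$.

**Proposition 1.** *If every nonzero requirement $R_j^d$ is at least $\delta$, then*
$$\frac{U^{(g)}}{U^\star}\ge1-\frac1e+\frac1{2048\,n\log_2(2/\delta)} .$$

For small VMs, we obtain exact limits.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\varepsilon\in(0,1]$,*
$$\big(1-\varepsilon\min\{n,C\sqrt n\}\big)\,\gamma_n\ \le\ r_n(\varepsilon)\ \le\ \gamma_n .$$

Since $\gamma_n=1-1/e+\Theta(1/n)$, the margin has order $1/n$ whenever $\varepsilon$ is at most a sufficiently small multiple of $n^{-3/2}$.

**Theorem 3.** *Let $n=2$, and fix $p_1,p_2>0$ with $p_1+p_2=1$. Over instances with $u_j=p_1R_j^1+p_2R_j^2$ and all requirements at most $\varepsilon$, the infimum of $U^{(g)}/U^\star$ lies between $(1-2\varepsilon)\theta$ and $\theta$, where $\theta=1-\max(p_1,p_2)/4$.*

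**Remark 2.** In the synthetic experiments of [13], the CPU and the memory of a server have equal total price, so $\theta=7/8$. The worst ratio observed there is about $0.86$. Some of those VMs are large, so Theorem 3 does not apply to them directly.

These bounds carry over to the stochastic system of [13]. It has $L$ servers, and type-$j$ jobs have Poisson arrivals, exponential durations and offered load $\rho_jL$. Let $F^{DRA}(L)$ and $F^\star(L)$ be the steady-state rewards of DRA and of the optimal policy.

**Corollary 1.** *Fix an instance, and run DRA with a reservation that is $\omega(\log L)$ and $o(L)$. Then $F^{DRA}(L)/F^\star(L)\to U^{(g)}/U^\star$. Hence Theorems 1–3 and Proposition 1 also describe the asymptotic ratio of DRA.*

*Proof.* See Appendix D. This is the only place where we rely on results of [13]. ∎

Theorem 1 is proved in Sections 4 and 5, and Theorems 2 and 3 in Section 6.

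## 4 Performance Guarantee

### 4.1 Reduction to One Server

Let $w_\ast=\min_tW(t)$. If $w_\ast=0$, all jobs are served and $U^{(g)}=U^\star$. Otherwise we scale the rewards so that $w_\ast=1$.

**Definition 3 (Level).** The level of type $j$ is $w_j=\min\{W(t):j\in A(t)\}\ge1$.

Levels have the following property:

(P) *A configuration whose types all have level at most $w$ has reward at most $w$.*

To see this, let $j$ be a type in the configuration that is active for the shortest time. In the last phase in which $j$ is active, the whole configuration is available and $W=w_j$.

**Lemma 1.** *Let $\varphi(\mathbf k)=1+\sum_jk_ju_j(1-1/w_j)$. Then $U^{(g)}\ge\sum_{\mathbf k}x^\star_{\mathbf k}\varphi(\mathbf k)$.*

*Proof.* Since $W(t)\ge w_j$ for every active $j$,
$$W(t)-1=\sum_jk_j(t)u_j\Big(1-\frac1{W(t)}\Big)\ge\sum_jk_j(t)u_j\Big(1-\frac1{w_j}\Big).$$
Integrate over $t$. A type with $w_j>1$ is inactive in the last phase, so $y_j(1)=\rho_j\ge y_j^\star$. This gives $U^{(g)}\ge1+\sum_jy_j^\star u_j(1-1/w_j)$, as claimed. ∎

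It therefore suffices to bound $\varphi(\mathbf k)/U(\mathbf k)$ for a single configuration $\mathbf k$. Write $U=U(\mathbf k)$. If $U\le1$, then $\varphi(\mathbf k)\ge U$, so assume $U>1$.

List the jobs of $\mathbf k$ in nondecreasing order of level. Lay them along $(0,U]$, each on a left-open interval whose length is its reward. Let $w(s)$ be the level of the job that covers $s$, and let $P(s)$ be the set of jobs whose left endpoint is less than $s$. By (P),
$$\text{every configuration made of copies of jobs in }P(s)\text{ has reward at most }w(s). \tag{1}$$
In particular, $w(s)\ge s$. Since $\varphi(\mathbf k)=1+\int_0^U(1-1/w(s))\,ds$ and $w(s)\ge1$, we get
$$\varphi(\mathbf k)\ge U-\ln U+\int_1^U\Big(\frac1s-\frac1{w(s)}\Big)ds. \tag{2}$$

The integrand is nonnegative and $(\ln U)/U\le1/e$. This already gives $1-1/e$, for any monotone family $\mathcal K$. To do better, we show that $P(s)$ can often be repacked profitably.

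**Definition 4 (Exchange).** An exchange in a sequence $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R_+^n$ consists of an index $i$, a set $T\subseteq\{1,\dots,i-1\}$ and an integer $\kappa>3|T|$ such that
$$\kappa\,\mathbf v_i\le\sum_{l\in T}\mathbf v_l+\sum_{l>i}\mathbf v_l. \tag{3}$$

**Lemma 2.** *Suppose that, for any sequence of $M$ disjoint groups of jobs from one configuration, the total requirement vectors of the groups admit an exchange. Then $U^{(g)}/U^\star\ge1-1/e+1/(1024M)$.*

*Proof.* We prove this bound for $\varphi(\mathbf k)/U$ and apply Lemma 1. If $U\notin[2,4]$, then $(\ln U)/U\le(\ln2)/2<1/e-0.02$, and (2) suffices. Assume $2\le U\le4$.

Let $h=1/(2M)$ and $s_i=1+ih$ for $i=0,\dots,2M-1$. Let $\sigma_i$ be the total reward of $P(s_i)$, so that $s_i\le\sigma_i\le w(s_i)$. Call $i$ *high* if $w(s_i)\ge s_i+h/2$. Call $i\ge1$ *regular* if neither $i-1$ nor $i$ is high. For regular $i$, the group $P(s_i)\setminus P(s_{i-1})$ has reward $\sigma_i-\sigma_{i-1}\in(h/2,3h/2)$.

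Suppose there are $M$ regular indices. Take an exchange among their groups, in their natural order, and say it occurs at the group of index $i$. Starting from $P(s_i)$, remove the groups in $T$ and add $\kappa$ further copies of the group of $i$. The later groups fit in the server together with $P(s_i)$, so (3) shows that the result is feasible. Its reward is at least
$$\sigma_i+(\kappa-3|T|)\,h/2\ge s_i+h/2 .$$
By (1), $i$ is high, which is a contradiction.

Hence at least $M$ of the $2M-1$ pairs $\{i-1,i\}$ contain a high index, and at least $M/2$ indices are high. For high $i$ and $s\in[s_i,s_i+h/2]\subseteq[1,2]$,
$$\frac1s-\frac1{w(s)}\ge\frac1s-\frac1{s_i+h/2}\ge\frac{s_i+h/2-s}{4}.$$
Each high index thus contributes at least $h^2/32$ to the integral in (2). The total is at least $1/(256M)$, and dividing by $U\le4$ completes the proof. ∎

### 4.2 Existence of Exchanges

The next lemma is the source of the exponent $3/2$. We remove a common random set of about $\sqrt n$ vectors, which frees most coordinates. We then repair the remaining coordinates, about $\sqrt n$ of them, one at a time. This follows the familiar sample-and-patch argument for hitting sets.

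**Lemma 3.** *Let $m=\lceil\sqrt n\,\rceil$. Every sequence of $M=230\,nm$ vectors in $\mathbb R_+^n$ admits an exchange.*

*Proof.* Put $\kappa=10m$. For each coordinate $d$, define
$$F_d=\Big\{i:\ \kappa v_i^d>\sum_{l>i}v_l^d\Big\}.$$
If $i\notin F_d$, then coordinate $d$ of (3) holds for every $T$.

*Repairing one coordinate.* Let $H_d$ consist of the first $\kappa$ elements of $F_d$, or all of them if there are fewer. Let $\lambda_d=\sum_{i\in F_d\setminus H_d}v_i^d$. Define $x_{id}=\kappa^2v_i^d/\lambda_d$ for $i\in F_d\setminus H_d$, and $x_{id}=0$ otherwise. Then $\sum_ix_{id}\le\kappa^2$.

Every $l\in H_d$ precedes all of $F_d\setminus H_d$, so $v_l^d>\lambda_d/\kappa$. Consequently, if $i\in F_d\setminus H_d$ and $\lceil x_{id}\rceil\le\kappa$, then
$$\text{any }\lceil x_{id}\rceil\text{ elements of }H_d\text{ have total }d\text{-th coordinate at least }\kappa v_i^d. \tag{4}$$

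*Repairing many coordinates at once.* Put each index in a set $S$ independently with probability $m/M$. Call a pair $(i,d)$ with $i\in F_d$ *open* if no $l\in S$ with $l<i$ has $v_l^d\ge\kappa v_i^d$.

Fix $d$, and let $l$ be the first element of $F_d\cap S$. The expected number of elements of $F_d$ up to and including $l$ is at most $M/m$, where we count all of $F_d$ if $l$ does not exist. If $i>l$ and $(i,d)$ is open, then $v_i^d>v_l^d/\kappa$. Since $\sum_{i>l}v_i^d<\kappa v_l^d$, there are at most $\kappa^2$ such $i$. The expected number of open pairs is therefore at most
$$n(M/m+\kappa^2)\le Mm+n\kappa^2 .$$

*Choosing the index.* Let
$$C_i=|S|+\#\{d:(i,d)\text{ is open}\}+\sum_dx_{id}.$$
Then
$$\mathbb E\sum_iC_i\le2Mm+2n\kappa^2=660\,nm^2=3m\,(M-n\kappa).$$
At least $M-n\kappa$ indices lie outside $\bigcup_dH_d$. So for some $S$, one such index $i$ has $C_i\le3m$.

Let $T$ contain the elements of $S$ that are smaller than $i$. For each open pair $(i,d)$, add $\lceil x_{id}\rceil$ elements of $H_d$ to $T$. This is possible because $\lceil x_{id}\rceil\le1+x_{id}\le C_i\le\kappa$. Then $|T|\le C_i\le3m<\kappa/3$.

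It remains to check (3) in the coordinates $d$ with $i\in F_d$. If $(i,d)$ is open, it follows from (4). Otherwise it follows from a single element of $S$. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemmas 2 and 3 with $M=230\,n\lceil\sqrt n\,\rceil\le460\,n^{3/2}$. ∎

*Proof of Proposition 1.* The group vectors in Lemma 2 have coordinates in $\{0\}\cup[\delta,1]$, and their sum is at most $\mathbf 1$. Fix $d$. At each index with $v_i^d>\sum_{l>i}v_l^d$, the suffix sum is at least $\delta$ and more than twice the next suffix sum. So there are at most $\log_2(2/\delta)$ such indices.

Take $M=\lfloor n\log_2(2/\delta)\rfloor+1\le2n\log_2(2/\delta)$. Some index has the above property for no $d$, and it gives an exchange with $\kappa=1$ and $T=\varnothing$. Now apply Lemma 2. ∎

## 5 A Matching Construction

We need an optimal configuration with many jobs, no prefix of which can be repacked profitably. We first obtain this for $q^3$ jobs using $O(q^2)$ inequalities. We then add one large job that switches the inequalities on.

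### 5.1 Inequalities from a Cover-Free Family

Let $q\ge3$ be a prime and $N=q^3$. List the polynomials of degree at most two over $\mathbb F_q$ as $f_1,\dots,f_N$. Split $\{1,\dots,N\}$ into consecutive blocks of size $m=\lceil q/4\rceil$, the last of which may be smaller. Let $\mathcal A$ consist of the following vectors $\mathbf a\in\mathbb R_+^N$:

- the indicator vector of each block;
- for each point of $\mathbb F_q^2$, the vector with $a_j=2^{-j}$ if the graph of $f_j$ contains the point, and $a_j=0$ otherwise.

These vectors are nonzero, and $|\mathcal A|\le4q^2+q^2=5q^2$.

**Lemma 4.** *Suppose $\mathbf k\in\mathbb Z_+^N$ is supported on $\{1,\dots,i\}$ and satisfies $\mathbf a\cdot\mathbf k\le\mathbf a\cdot\mathbf 1$ for all $\mathbf a\in\mathcal A$. Then $\sum_jk_j\le i$.*

*Proof.* This is clear if every $k_j\le1$. Otherwise let $j$ be the first index with $k_j\ge2$. Each of the $q$ points on the graph of $f_j$ must lie on the graph of some $f_l$ with $l<j$ and $k_l=0$. If not, the vector of that point would satisfy
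$$\mathbf a\cdot(\mathbf k-\mathbf 1)\ge2^{-j}-\sum_{l=j+1}^N2^{-l}>0 .$$
Two distinct graphs share at most two points. Hence at least $q/2$ indices $l<j$ have $k_l=0$, and at most $m-1$ of these lie in the block of $j$.

All entries before $j$ are at most 1. So the blocks preceding that of $j$ hold at least $q/2-(m-1)\ge m-1$ fewer jobs than their total size. Every other block holds at most its size. Finally, the blocks that meet $\{1,\dots,i\}$ have total size at most $i+m-1$. Adding these bounds gives $\sum_jk_j\le i$. ∎

### 5.2 The Instance

Let $b$ be the smallest positive integer for which
$$t_0:=\sum_{j=1}^N\frac1{b+j+1}\le1 .$$
Since $N\ge27$, we have $b\ge2$. Put $c_j=b+j+1$ and $\eta=1/c_N$.

The types are $0,1,\dots,N$, each with workload 1. The rewards are $u_0=b$ and $u_j=1$ for $j\ge1$. There are at most $5q^2+1$ resources:

| Resource | Type $0$ | Type $j\ge1$ |
|---|---|---|
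| one common resource | $0$ | $1/c_j$ |
| one for each $\mathbf a\in\mathcal A$ | $1-\eta$ | $\eta\,a_j/(\mathbf a\cdot\mathbf 1)$ |

A server holds at most one type-0 job. When it holds one, the other jobs must satisfy the inequalities of Lemma 4.

*Proof of the upper bound in Theorem 1.* One job of every type fits in a server, so $U^\star=b+N$.

Suppose the largest active type is $i\ge1$. By Lemma 4, a configuration that contains type 0 has reward at most $b+i<c_i$. Any other configuration has reward
$$\sum_{j=1}^ik_j\le c_i\sum_{j=1}^i\frac{k_j}{c_j}\le c_i ,$$
with equality only if it consists of $c_i$ jobs of type $i$. That configuration is feasible because $c_i\eta\le1$, so it is the unique greedy choice.

The greedy rule thus exhausts types $N,N-1,\dots,1$ in turn, spending a fraction $1/c_i$ of the servers on type $i$. Each remaining server receives one type-0 job. Hence
$$U^{(g)}=N+b(1-t_0).$$
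By the minimality of $b$, we have $t_0>1-1/(b+1)$, so $U^{(g)}<N+1$. Also $1\ge t_0\ge\ln\frac{b+N+2}{b+2}$, so $b+2\ge(b+N)/e$. It follows that
$$\frac{U^{(g)}}{U^\star}<1-\frac{b-1}{b+N}\le1-\frac1e+\frac3{q^3}.$$

For $n\ge81$, let $x=\sqrt{(n-1)/5}$. Bertrand's postulate gives a prime $q\in(x/2,x]$, and $q\ge3$. After padding with unused resources, the instance has $n$ resources, and $3/q^3\le24/x^3\le300\,n^{-3/2}$. For $n\le80$, the claimed bound exceeds 1 and is trivial. ∎

**Remark 3.** These instances have the monotone greedy property of [13], meaning that $U^{(g)}$ is nondecreasing in $\boldsymbol\rho$. For every workload, the rule runs through a fixed list of single-type configurations in decreasing order of reward, so $U^{(g)}$ is the value of a fractional knapsack problem. Assuming that property therefore does not improve the order in Theorem 1.

**Remark 4.** The example for $1-1/e$ in Appendix C of [13] (May 2020 version) is valid for the abstract family generated by the configurations listed there. The resource vectors given for it also allow, in its notation, $J-1$ jobs of type 1 together with $N$ jobs of type $J$. For $J\ge3$ and large $N$, this has a higher reward than the intended first greedy choice. We therefore do not use that example.

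## 6 Small VMs

We compare $W(t)$ with its fractional relaxation
$$\Lambda(t)=\max\{U(\mathbf y):\ \mathbf y\ge0\text{ supported on }A(t),\ \mathbf R(\mathbf y)\le\mathbf 1\}.$$

**Lemma 5.** *If all requirements are at most $\varepsilon$, then $W(t)\ge(1-\varepsilon\min\{n,C\sqrt n\})\Lambda(t)$, for an absolute constant $C$.*

*Proof.* See Appendix A. ∎

The main step is the next lemma, which needs no assumption on the sizes.

**Lemma 6.** *For $n\ge2$, we have $\int_0^1\Lambda(t)\,dt\ge\gamma_nU^\star$.*

*Proof.* Let $\hat{\mathbf y}(t)=(\mathbf y^\star-\mathbf y(t))^+$ be the part of the optimum that is not yet served. It is supported on $A(t)$. Define
$$Q=U(\hat{\mathbf y}),\qquad\mathbf z=\mathbf R(\mathbf y^\star-\hat{\mathbf y}),\qquad b_d=1-z_d .$$
These functions are continuous and piecewise linear in $t$. Since $0\le-\hat{\mathbf y}'\le\mathbf k(t)$, we have $0\le z_d'\le1$, and so $b_d\ge1-t$. Moreover, $\mathbf R(\hat{\mathbf y})\le\mathbf b$.

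By LP duality, at each $t$ there is a probability vector $\boldsymbol\pi$ with $u_j\le\Lambda\,\boldsymbol\pi\cdot\mathbf R_j$ for all active $j$. Hence
$$Q\le\Lambda\,\boldsymbol\pi\cdot\mathbf b,\qquad-Q'\le\Lambda\,\boldsymbol\pi\cdot\mathbf z'. \tag{5}$$

*The potential.* For $t<1$, define the water level $\beta(t)$ by
$$\sum_d(b_d-\beta)^+=1-t .$$
It is continuous and piecewise linear, and it is positive because $\sum_db_d\ge n(1-t)>1-t$. Put
$$x_d=\max\{1,b_d/\beta\},\qquad P=\prod_d\frac1{x_d},\qquad\Phi(t)=\int_0^t\Lambda(s)\,ds+Q(t)\big(1-P(t)\big).$$
At $t=0$ we have $\beta=1-1/n$, so $\Phi(0)=\gamma_nU^\star$.

Next, $1-P\le\sum_d(1-1/x_d)\le(1-t)/\beta$, and $\max_db_d\le\beta+1-t$. With (5), these give $Q(1-P)\le2\Lambda(0)(1-t)$. Thus $\Phi(t)\to\int_0^1\Lambda$ as $t\to1$. It remains to show that, outside finitely many points,
$$\Phi'=\Lambda+(1-P)Q'-QP'\ge0 .$$

*The drift.* On an interval where $D=\{d:b_d>\beta\}$ is constant, differentiating the definition of $\beta$ gives $|D|\beta'=1-\sum_{d\in D}z_d'$. Therefore
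$$\frac{\beta P'}{P}=|D|\beta'+\sum_{d\in D}\frac{\beta z_d'}{b_d}=1-\sum_dz_d'\Big(1-\frac1{x_d}\Big). \tag{6}$$

If $P'<0$, then $\Phi'\ge\Lambda+Q'\ge0$ by (5). Suppose $P'\ge0$, and fix $d$. Keep only the $d$-th term of the last sum in (6), and use $b_d\le\beta x_d$ and $Px_d\le1$. This gives
$$b_dP'\le Px_d(1-z_d')+Pz_d'\le1-(1-P)z_d' .$$
Averaging over $d$ with weights $\boldsymbol\pi$, and applying both parts of (5), we obtain
$$QP'\le\Lambda-(1-P)\,\Lambda\,\boldsymbol\pi\cdot\mathbf z'\le\Lambda+(1-P)Q' .$$
Hence $\Phi'\ge0$. ∎

*Proof of Theorem 2.* The lower bound follows from Lemmas 5 and 6. The upper bound is given by the example in Appendix B. ∎

*Proof of Theorem 3.* See Appendix C. ∎

## 7 Conclusions

In this paper, we determined how the many-server guarantee of greedy placement depends on the number of resources. The margin above $1-1/e$ has order $n^{-3/2}$ in general, and order $1/n$ for sufficiently small VMs, where we also found the exact limit. Our extremal instances use one VM that nearly fills most resources. We do not know whether the exponent $3/2$ persists when every VM fits twice in a server. The leading constant in Theorem 1 also remains open.

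## Appendix

### A Proof of Lemma 5

Assume $\Lambda>0$. Each active type has $u_j\le\varepsilon\Lambda$, since an amount $1/\varepsilon$ of it fits fractionally. Take a basic optimal solution $\mathbf y$, which has at most $n$ nonzero entries. Rounding it down loses at most $n\varepsilon\Lambda$. This proves the first bound.

For the second, we use the following consequence of [15] and [11]. There is an absolute constant $C_0$ such that, for every matrix $B$ with $p$ rows, at most $p$ columns and entries in $[-1,1]$, every real vector $\mathbf x$ has a coordinatewise rounding $\hat{\mathbf x}$, up or down, with $\|B(\mathbf x-\hat{\mathbf x})\|_\infty\le C_0\sqrt p$.

Let $\zeta=C_0\varepsilon\sqrt{n+1}$. We may assume $\zeta<1/2$, since otherwise $(1-2\zeta)\Lambda\le0$. Round $(1-\zeta)\mathbf y$ on its support, using the $n$ rows $(R_j^d/\varepsilon)_j$ and the row $(u_j/(\varepsilon\Lambda))_j$. The result is a feasible configuration with reward at least $(1-2\zeta)\Lambda$. So $C=3C_0$ suffices. ∎

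### B Proof of the Upper Bound in Theorem 2

Let $c_d=K\,n^{n-d+1}(n-1)^{d-1}$ for $d=1,\dots,n$, where the integer $K$ is large enough that $1/c_n\le\varepsilon$. There are $n$ types. Type $j$ needs $1/c_d$ of each resource $d\le j$, and none of the others. The capacity constraints are thus
$$\sum_{j\ge d}k_j\le c_d,\qquad d=1,\dots,n .$$
Let $u_j=1+(n-j)\xi$ for a small $\xi>0$. Let $\rho_j=c_j/n=c_j-c_{j+1}$ for $j<n$, and $\rho_n=c_n$. Then $\boldsymbol\rho$ is itself a configuration, so $U^\star\to c_1$ as $\xi\to0$.

When the active types are $d,\dots,n$, the unique best configuration consists of $c_d$ jobs of type $d$. Each of the $n$ phases therefore takes a fraction $1/n$ of the servers. Hence
$$U^{(g)}\to\frac1n\sum_{d=1}^nc_d=\gamma_nc_1 .\qquad∎$$

### C Proof of Theorem 3

**Lower bound.** By Lemma 5, it suffices to show that $\int_0^1\Lambda\ge\theta U^\star$. We may assume that some type is active in the last phase, since otherwise $U^{(g)}=U^\star$.

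As long as some active type has $R^1_j\ge R^2_j$ and some active type has $R^2_j\ge R^1_j$, both resources can be filled fractionally, and $\Lambda=1$. Let $a$ be the time at which this stops. If it never stops, we are done, because $U^\star\le1$.

By symmetry, suppose all types active after $a$ have $R_j^1>R_j^2$. For $t\ge a$, let $x(t)=\max_{j\in A(t)}R_j^2/R_j^1$, so that $\Lambda(t)=p_1+p_2x(t)$. Let $x$ be the final value of $x(t)$, and put
$$\mu=a+\int_a^1x(t)\,dt .$$
Then $\int_0^1\Lambda=p_1+p_2\mu$.

Every type with $R_j^2>xR_j^1$ is exhausted, so
$$\sum_jy_j^\star R_j^2\le x+\sum_jy_j(1)\,(R_j^2-xR_j^1)^+\le x+a+\int_a^1\big(x(t)-x\big)\,dt=\mu+ax .$$
Hence $U^\star\le p_1+p_2(\mu+\Delta)$, where $\Delta=\min\{ax,\,1-\mu\}$.

We have $\mu\ge a+x-ax$. This gives $\Delta^2\le ax(1-a)(1-x)\le1/16$, and then
$$\mu\ge2\sqrt{ax}-ax\ge2\sqrt\Delta-\Delta\ge3\Delta .$$
Since $\mu+\Delta\le1$, it follows that $4\Delta\le\mu+\Delta\le p_1+p_2(\mu+\Delta)$. Therefore
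$$\frac{\int_0^1\Lambda}{U^\star}\ge1-\frac{p_2\Delta}{p_1+p_2(\mu+\Delta)}\ge1-\frac{p_2}4\ge\theta .$$

**Upper bound.** Assume $p_2\ge p_1$. Take an even integer $K\ge1/\varepsilon$ and $0<\xi<1/(K+1)$. Use three types with requirements
$$\Big(\frac1K,0\Big),\qquad\Big(0,\frac1K\Big),\qquad\Big(\frac{1-\xi}K,\frac1{2K}\Big),$$
and workloads $K$, $K/2$ and $K$.

At most $K$ jobs of types 1 and 3 fit in a server, so a configuration that contains type 3 cannot fill resource 1. The greedy rule therefore starts with $K$ jobs each of types 1 and 2, for a reward of 1. It exhausts type 2 at $t=1/2$. Since $u_3>u_1$, it then assigns $K$ jobs of type 3 to each remaining server. Thus $U^{(g)}\le1-p_2/4$.

On the other hand, $K$ jobs of type 3 and $K/2$ jobs of type 2 fit together, so $U^\star\ge1-p_1\xi$. Let $\xi\to0$. ∎

### D Proof of Corollary 1

We use three results of [13] (Sections 3 and 6, and the proof of its main theorem). As $L\to\infty$:

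1. $F^\star(L)/L\to U^\star$.
2. $\liminf F^{DRA}(L)/L\ge U^{(g)}$.
3. The stationary fraction of servers with "effective" configuration $\mathbf k$ converges in probability to the fraction that the greedy assignment gives to $\mathbf k$. This quantity is a lower bound on the fraction of servers in configuration $\mathbf k$.

It remains to bound $F^{DRA}(L)$ from above. If the greedy assignment leaves some servers empty, then $U^{(g)}=U(\boldsymbol\rho)$, which bounds the reward per server of every policy. Otherwise the limits in (3) over nonempty configurations sum to 1, so they are also the limits of the actual fractions. A server in configuration $\mathbf k$ earns at most $U(\mathbf k)$. Hence $\limsup F^{DRA}(L)/L\le U^{(g)}$ in both cases. ∎
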